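\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}
\title{Online False Discovery Rate Control Without Local Dependence:\\ The Exact Cost of $d$ Independent, Monotone Latent Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online procedures such as LORD and SAFFRON can test at levels that do not shrink over time. Their false discovery rate (FDR) guarantees require conditional superuniformity, which in practice means knowing how far the dependence between p-values reaches. We show that this knowledge can be replaced by a bound on the number of latent processes that carry the dependence. Suppose that the p-values are monotone functions of independent noise and of $d$ independent, real-valued Markov chains, each stochastically monotone in both directions of time. The chains are unobserved, their laws are unknown, and they need not be stationary or mixing. We give a procedure that tests at prespecified Benjamini--Hochberg critical values of level $\beta$ and stops when discoveries become too scarce. Up to a factor that can be made arbitrarily close to one, its FDR at every fixed time is at most $\beta\sum_{j=0}^{d}\log^{j}(1/\beta)/j!$. This bound is sharp. In the limit of sparse signals, it cannot be improved by any online procedure that, with high probability, keeps making discoveries on all independent streams with the same minimum supply of small p-values. A weaker bound, which still tends to zero with $\beta$, holds when the latent variables are coupled, provided that they are totally positive (MTP$_2$) and that each batch of tests depends on a bounded number of them.
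\end{abstract}

\section{INTRODUCTION}

In online testing, hypotheses arrive one at a time, and each decision must be made before the next p-value is seen. If a fixed error budget is divided among all the tests, then the testing levels must tend to zero. The alpha-investing method of \citet{FS08} avoids this by letting discoveries pay for later tests. Its descendants LORD and SAFFRON \citep{JM18,R17,R18} can reject a positive fraction of an infinite stream while controlling the false discovery rate (FDR; \citealp{BH95}).

These methods assume that each null p-value is valid given the information used to choose its level. The assumption is called \emph{conditional superuniformity} (CS). \citet{Z21} obtain CS under local dependence by planning each level far enough in advance, and \citet{Reb21} apply this approach to time series. \citet{F21} proves that the planned versions of LORD and SAFFRON control the FDR when the dependence is both local and positive. He also shows that a continuous p-value satisfying CS is either independent of the planning information or needlessly conservative. The analyst must therefore know a lag beyond which the dependence vanishes. No such lag exists for an autoregressive process or for tests that share a control group, and none is known when batch effects have unknown boundaries.

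The main methods available without CS belong to the LOND family \citep{JM15}. LOND controls the FDR under positive dependence of any range \citep{Z21}, and related procedures allow arbitrary dependence or revised decisions \citep{XR24,FXR24,XFR26}. However, the level of LOND at stage $t$ is at most $\alpha t\gamma_{t}$ for a summable sequence $\gamma_{t}$, and this tends to zero when $\gamma_{t}$ is nonincreasing. We are not aware of a published procedure that keeps a nonvanishing level, with finite-sample FDR control, under nonstationary positive dependence of unknown range.

Our primary contribution is such a procedure for a broad class of latent Markov models, together with the exact cost of the dependence. We assume that the p-values are monotone functions of independent noise and of $d$ independent scalar Markov chains, each monotone forwards and backwards in time. Only $d$ needs to be known. The procedure, which we call \emph{quota testing}, uses Benjamini--Hochberg (BH) critical values of level $\beta$. Theorem \ref{thm:main} bounds its FDR, up to a factor arbitrarily close to one, by
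\begin{equation}
\varphi_{d}(\beta)=\beta\sum_{j=0}^{d}\frac{\log^{j}(1/\beta)}{j!}=\Prob(U_{0}U_{1}\cdots U_{d}\leq\beta),\label{eq:phi}
\end{equation}
where the $U_{j}$ are independent standard uniforms. The length of the memory does not appear in the bound. Each chain costs one uniform factor, whether it is refreshed at every stage or never changes.

Theorem \ref{thm:lower} gives a lower bound for all online procedures, which matches (\ref{eq:phi}) as the signals become sparse. In the sense of Corollary \ref{cor:sharp}, the critical BH level for an infinite stream at FDR $\alpha$ is therefore
\begin{equation}
\beta_{d}(\alpha)=\exp\left(-\tfrac{1}{2}\chi_{2d+2,\,1-\alpha}^{2}\right),\label{eq:crit}
\end{equation}
the classical cutoff for a product of $d+1$ independent p-values. For $\alpha=0.05$ and $d=0,1,2,3$, it is approximately $0.05$, $0.0087$, $0.0018$ and $0.00043$.

As a secondary contribution, Theorem \ref{thm:mtp} removes both the Markov property and the independence of the latent variables. It assumes instead that they are multivariate totally positive, and that each batch depends on at most $m$ of them. A nonvanishing level is still possible, although our bound in this case is not sharp.

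Section \ref{sec:notation} gives notation and reviews the results that we build on. Section \ref{sec:main} presents the procedure and the three theorems. Section \ref{sec:power} gives implementations and their discovery rates. Proofs are in the supplementary materials that follow the references.

\section{NOTATION \& PRELIMINARIES\label{sec:notation}}

We observe p-values $P_{1},P_{2},\dots$ for hypotheses $H_{1},H_{2},\dots$. The set of true nulls is $\mathcal{H}_{0}$. Throughout, null p-values are assumed to be \emph{marginally} valid:
\[
\Prob(P_{t}\leq u)\leq u\qquad\text{for all }t\in\mathcal{H}_{0}\text{ and }u\in[0,1].
\]
An online procedure decides whether to reject $H_{t}$ using $P_{1},\dots,P_{t}$ and, possibly, independent randomization. Let $\mathcal{R}_{t}$ be the set of indices rejected by stage $t$, and define
\[
\FDP(t)=\frac{|\mathcal{H}_{0}\cap\mathcal{R}_{t}|}{1\vee|\mathcal{R}_{t}|},\qquad\FDR(t)=\E[\FDP(t)].
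\]
We measure power by the \emph{discovery rate} $|\mathcal{R}_{t}|/t$. For vectors, inequalities, monotonicity, the maximum $\vee$ and the minimum $\wedge$ are all coordinatewise.

\subsection{Existing FDR Bounds Under Positive Dependence}

Let $\alpha_{t}$ be the level used at stage $t$, and let $\mathcal{F}_{t-1}$ be the information that determines it. CS requires $\Prob(P_{t}\leq u\mid\mathcal{F}_{t-1})\leq u$ for $t\in\mathcal{H}_{0}$. \citet[Theorem 3]{F21} shows that the LORD constraint $\sum_{i\leq t}\alpha_{i}\leq\alpha(1\vee|\mathcal{R}_{t}|)$, or its SAFFRON analogue, implies $\FDR(t)\leq\alpha$ under three assumptions. These are CS, a conditional form of the positive regression dependence of \citet{BY01}, and monotonicity of the number of rejections in the p-values. We borrow his use of planned levels and monotone stopping rules, but do not assume CS. Batches and BH critical values have also been combined by \citet{Z20}, in a setting where each batch is seen in full before it is tested.

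The function $\varphi_{1}(\beta)=\beta\{1+\log(1/\beta)\}$ has appeared before for a different reason. It bounds the FDR of BH when only the nulls are positively dependent \citep{Su18}, and the expected maximal FDP of online BH \citep{FXR24}. Those results concern procedures whose weights sum to at most one over all hypotheses. Here, every batch receives a full set of weights.

\subsection{Correlation Inequalities}

A nonnegative function $p$ is \emph{multivariate totally positive of order two} (MTP$_{2}$) if $p(x)p(x')\leq p(x\vee x')p(x\wedge x')$ for all $x,x'$. A random vector is MTP$_{2}$ if it has such a density with respect to a product of $\sigma$-finite measures \citep{KR80}. We use the following two standard facts about bounded nondecreasing functions $f$ and $g$.
\begin{enumerate}
\item (Harris) If $X$ has independent real coordinates, then $\mathrm{Cov}\{f(X),g(X)\}\geq0$ \citep{H60,EPW67}.
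\item (FKG) The same holds if $X$ takes values in $\{0,1\}^{N}$ and has an MTP$_{2}$ mass function \citep{FKG71}.
\end{enumerate}

\section{FDR CONTROL WITHOUT LOCAL DEPENDENCE\label{sec:main}}

\subsection{Quota Testing}

Before testing begins, the analyst divides the stages into consecutive batches of sizes $n_{1},n_{2},\dots$, and gives batch $b$ an integer quota $r_{b}\in\{1,\dots,n_{b}\}$. For a parameter $\beta\in(0,1)$, each stage $t$ in batch $b$ has the level
\[
\alpha_{t}=\beta r_{b}/n_{b}.
\]
This is the BH critical value for $r_{b}$ rejections among $n_{b}$ tests. We call $t$ a \emph{candidate} if $P_{t}\leq\alpha_{t}$. A batch \emph{passes} if it contains at least $r_{b}$ candidates. The procedure has two rules.
\begin{enumerate}
\item In batch $b$, reject each of the first $r_{b}$ candidates as it arrives, independently with probability $q_{b}$.
\item Stop permanently after the first batch that does not pass.
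\end{enumerate}
The prespecified probabilities $q_{b}\in(0,1]$ prevent any one batch from dominating the earlier discoveries. Write
\[
w_{b}=q_{b}r_{b},\qquad W_{b}=w_{1}+\dots+w_{b},\qquad D_{b}=1\vee W_{b},
\]
with $W_{0}=0$. For a parameter $\eta\in(0,1)$, we require
\begin{equation}
w_{b}\leq\eta D_{b-1}\qquad\text{for all }b.\label{eq:pace}
\end{equation}
In the implementations of Section \ref{sec:power}, $q_{b}=1$ for all but finitely many batches.

\subsection{Main Result}

\begin{condition}\label{cond:chains}
(Monotone latent chains) The p-values can be written as
\[
P_{t}=g_{t}(X_{t}^{1},\dots,X_{t}^{d},\varepsilon_{t}),
\]
where each $g_{t}$ is nondecreasing and the following hold.
\begin{enumerate}
\item The processes $X^{1},\dots,X^{d}$ and the real variables $\varepsilon_{1},\varepsilon_{2},\dots$ are mutually independent.
\item Each $X^{l}$ is a real-valued Markov chain, possibly inhomogeneous. The law of $X_{t+1}^{l}$ given $X_{t}^{l}=x$, and the law of $X_{t}^{l}$ given $X_{t+1}^{l}=x$, are both stochastically nondecreasing in $x$.
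\end{enumerate}
\end{condition}

The condition does not refer to the analyst's batches, and an upper bound on $d$ is enough. As an example, take one-sided p-values from the statistics
\[
Z_{t}=\mu_{t}+\sum_{l=1}^{d}a_{lt}X_{t}^{l}+\sigma_{t}\varepsilon_{t},\qquad a_{lt}\geq0,\quad\sigma_{t}\geq0,
\]
where each $X^{l}$ is a Gaussian AR(1) process with time-varying coefficients $\rho_{lt}\in[0,1]$. After a change of signs, Condition \ref{cond:chains} holds. A chain with $\rho_{lt}\equiv1$ is a shared control group. A chain with $\rho_{lt}\in\{0,1\}$ gives the equicorrelated blocks simulated by \citet{F21}, now with unknown boundaries and unrestricted lengths. Gaussianity is not needed. Two-state hidden Markov chains with nonnegative serial correlation are also covered.

\begin{thm}\label{thm:main}
(FDR under $d$ latent chains) Under Condition \ref{cond:chains}, quota testing satisfies
\[
\FDR(t)\leq\frac{1+\eta}{1-\eta}\,\varphi_{d}(\beta)\qquad\text{for every }t\in\mathbb{N}.
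\]
\end{thm}

The intuition is simplest for $d=1$. Let $K$ be the first batch that does not pass, and let $s_{b}=\Prob(K\geq b)$. Given that batch $b$ is reached, a null is a candidate with probability at most $\alpha_{t}/s_{b}$. Thus, CS fails by a factor of at most $1/s_{b}$. A single chain remains positively associated after conditioning on any event in its past, so the further event of stopping soon does not increase this probability. The false discovery proportion at the time of stopping is then, on average, no more than about $1\wedge(\beta/s_{K})$. Since $s_{K}$ is superuniform, this gives $\varphi_{1}(\beta)$.

For $d\geq2$, this argument breaks down. Given that testing has continued, an unfavorable value of one chain suggests a favorable value of another, so the chains can become negatively dependent. The proof instead uses a rearrangement inequality (Lemma \ref{lem:rearr}) that freezes the chains one at a time. It shows that chains which never move are the worst case.

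\subsection{A Matching Lower Bound for All Procedures}

For $\beta,c\in(0,1)$, let $\mathcal{I}(\beta,c)$ be the set of laws under which the p-values are independent and $\Prob(P_{t}\leq\beta c)\geq c$ for all $t$. Such a stream has enough small p-values, on average, for BH at level $\beta$ to reject a fraction $c$ of the hypotheses. As in the two-groups model, these probabilities may average over random null and non-null labels.

\begin{thm}\label{thm:lower}
(Lower bound) Let $d\geq1$, $\beta\in(0,1)$ and $c\in(0,1/2)$. Suppose that an online procedure makes infinitely many rejections with probability at least $p$ under every law in $\mathcal{I}(\beta,c)$. Then
\[
\sup\FDR(t)\geq p\,(1-2c)\,\varphi_{d}(\beta),
\]
where the supremum is over all $t$ and all models satisfying Condition \ref{cond:chains} with exactly uniform nulls. For $d=1$, the assumption on the procedure is needed only for a single i.i.d.\ law in $\mathcal{I}(\beta,c)$.
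\end{thm}

The procedure in Theorem \ref{thm:lower} may be randomized and need not be monotone. Call $\beta$ \emph{sustainable} if, for every $c\in(0,1/2)$ and $p<1$, there is an online procedure with the following two properties. It has $\FDR(t)\leq\alpha$ for all $t$ under Condition \ref{cond:chains}, and it makes infinitely many rejections with probability at least $p$ under every law in $\mathcal{I}(\beta,c)$.

\begin{cor}\label{cor:sharp}
(Critical level) Let $d\geq1$, $\alpha\in(0,1)$, and define $\beta_{d}(\alpha)$ by (\ref{eq:crit}). Every $\beta<\beta_{d}(\alpha)$ is sustainable, by a procedure with a positive limiting discovery rate. No $\beta>\beta_{d}(\alpha)$ is sustainable.
\end{cor}

For fixed $\alpha$, we have $\beta_{d}(\alpha)=e^{-d(1+o(1))}$ as $d\to\infty$. Hence, no positive level is sustainable without a bound on $d$. The lower bound uses non-Gaussian models, so smaller parametric classes may allow larger levels.

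\subsection{Allowing Dependence Between the Latent Variables}

The next condition replaces independence and the Markov property with total positivity.

\begin{condition}\label{cond:mtp}
(MTP$_{2}$ latent variables, $m$ per batch) For every $T$, there is an MTP$_{2}$ random vector $X$, of any finite dimension, given which the first $T$ batches of p-values are independent. The conditional law of batch $b$ depends only on a fixed set $C_{b}$ of at most $m$ coordinates of $X$, and is stochastically nondecreasing in them.
\end{condition}

Given $X$, the dependence within a batch is unrestricted. For example, each batch may draw on at most $m$ populations, whose effects are jointly Gaussian with nonnegative partial correlations. Populations may recur at any later time. Another example is a Markov state with $k$ interacting coordinates, a positive MTP$_{2}$ path density, and p-values that are monotone in the current state and independent noise. Conditioning on the states at the batch boundaries gives $m=2k$.

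\begin{thm}\label{thm:mtp}
(FDR under MTP$_{2}$ latent variables) Under Condition \ref{cond:mtp} with $m\geq1$, quota testing satisfies
\[
\FDR(t)\leq\frac{\eta+2\beta^{1/(2^{m+1}+1)}}{1-\eta}\qquad\text{for every }t\in\mathbb{N}.
\]
\end{thm}

Thus, a level $\beta>0$ depending only on $\alpha$ and $m$ suffices, however many tests or latent variables there are. The level that this bound permits is very small, so we regard the theorem as a possibility result. Some dependence on $m$ is unavoidable, because the models in the proof of Theorem \ref{thm:lower} satisfy Condition \ref{cond:mtp} with $m=d$.

\section{IMPLEMENTATIONS \& DISCOVERY RATES\label{sec:power}}

For power, we need batch counts to be close to their means. We say that a stream is \emph{weakly dependent} if there are constants $C$ and $\nu>0$ such that
\[
\mathrm{Var}\Big\{\sum_{i=t+1}^{t+n}\one(P_{i}\leq u)\Big\}\leq Cn^{2-\nu}\qquad\text{for all }t,n,u.
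\]
This includes independent streams, and Gaussian streams with polynomially decaying correlations. None of our FDR bounds uses this assumption.

\subsection{Base Implementation}

Given a target discovery rate $c\in(0,1)$ and an integer $b_{0}\geq0$, set
\begin{equation}
n_{b}=\big\lceil e^{\sqrt{b+b_{0}}}\big\rceil,\qquad r_{b}=\lceil cn_{b}\rceil,\qquad q_{b}=1\wedge(\eta D_{b-1}/r_{b}).\label{eq:base}
\end{equation}
Then (\ref{eq:pace}) holds, and every level is at least $\beta c$.

\begin{prop}\label{prop:base}
Suppose that the stream is weakly dependent and that $\Prob(P_{t}\leq\beta c)\geq c'>c$ for all $t$. Then (\ref{eq:base}) gives $|\mathcal{R}_{t}|/t\to c$ with probability at least
\[
1-\frac{C}{(c'-c)^{2}}\sum_{b>b_{0}}e^{-\nu\sqrt{b}},
\]
which tends to one as $b_{0}\to\infty$.
\end{prop}

For instance, let the p-values be i.i.d.\ with a strictly concave distribution function $F$, and suppose that $F(\beta c^{*})=c^{*}$ for some $c^{*}>0$. Then $c^{*}$ is the limiting discovery rate of offline BH at level $\beta$, and Proposition \ref{prop:base} applies to every $c<c^{*}$.

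\subsection{Unknown Signal Strength}

The rate $c$ in (\ref{eq:base}) must be chosen in advance. To avoid this choice, we can run copies $j=1,2,\dots$ of (\ref{eq:base}) with
\[
c=2^{-j},\qquad b_{0}=j^{4},\qquad\eta=\tfrac{1}{2},\qquad\beta=\beta^{(j)}=\left\{\frac{\alpha}{2^{d+3}j(j+1)}\right\}^{2}.
\]
Copy $j$ begins at stage $j$, and $H_{t}$ is rejected if any copy rejects it.

\begin{prop}\label{prop:union}
The combined procedure has $\FDR(t)\leq\alpha$ for all $t$ under Condition \ref{cond:chains}. Suppose that the stream is weakly dependent and that $\Prob(P_{t}\leq u)\geq F(u)$ for all $t$ and $u$, where $F(u)/\{u\log^{4}(1/u)\}\to\infty$ as $u\to0$. Then $\liminf_{t}|\mathcal{R}_{t}|/t>0$ almost surely.
\end{prop}

The assumption on $F$ holds in the Gaussian two-groups model for every positive signal proportion and every positive mean shift $\mu$, since there $\log\{F(u)/u\}\sim\mu\sqrt{2\log(1/u)}$. The combined procedure does not attain the sharp constant (\ref{eq:crit}).

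\section{CONCLUSION}

A known range of dependence is not necessary for online FDR control at a nonvanishing level. When the dependence is carried by $d$ independent monotone chains, it is enough to know $d$, and the critical BH level solves $\varphi_{d}(\beta)=\alpha$.

Our guarantees concern fixed times, and not arbitrary stopping times. Two further questions are left open. The first is whether the sharp level can be attained when the discovery rate is learned from the data. The second is the correct dependence on $m$ in Theorem \ref{thm:mtp}, where our bounds on $\log(1/\beta)$ are of orders $m$ and $2^{m}$.

\appendix
\section{SUPPLEMENTARY MATERIALS: PROOFS}

\subsection{Reduction to Batch Averages}

Fix a stage $t$, and let $T$ be its batch. Let $\kappa=K\wedge T$, where $K$ is the first batch that does not pass. Let $V_{b}$ be the number of null candidates in the whole of batch $b$, whether or not that batch is reached, and put
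\[
y_{b}=1\wedge(V_{b}/r_{b}).
\]
Both $y_{b}$ and the indicator that batch $b$ passes are nonincreasing functions of the p-values in batch $b$. By marginal validity, $\E y_{b}\leq\beta$.

\begin{lem}\label{lem:reduce}
Under any dependence,
\[
\FDR(t)\leq\frac{1}{1-\eta}\,\E\left[\frac{\sum_{b\leq\kappa}w_{b}y_{b}}{D_{\kappa-1}}\right].
\]
\end{lem}

\begin{proof}
Condition on all the p-values. Call $i\leq t$ \emph{eligible} if it is among the first $r_{b}$ candidates of a batch $b\leq\kappa$. Each batch $b<\kappa$ has exactly $r_{b}$ eligible indices, and each batch $b\leq\kappa$ has at most $r_{b}y_{b}$ eligible nulls.

An eligible null in batch $b$ contributes $q_{b}\E[1/(1+S)]$ to the expected FDP, where $S$ counts the other rejections. The variable $S$ is a sum of independent Bernoulli variables. By (\ref{eq:pace}), its mean $\lambda$ is at least $W_{\kappa-1}-q_{b}\geq W_{\kappa-1}-\eta D_{\kappa-1}$. Hence,
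\[
\E\frac{1}{1+S}=\int_{0}^{1}\E z^{S}\,dz\leq\int_{0}^{1}e^{-\lambda(1-z)}\,dz\leq\frac{1}{1\vee\lambda}\leq\frac{1}{(1-\eta)D_{\kappa-1}}.
\]
Summing over eligible nulls proves the lemma.
\end{proof}

\subsection{A Rearrangement Inequality}

For $x\in(0,1)^{d}$, define
\[
h(x)=1\wedge\frac{\beta}{x_{1}\cdots x_{d}}.
\]
This function is nonincreasing, and its integral over the cube is $\varphi_{d}(\beta)$ by (\ref{eq:phi}). The proof below rearranges one coordinate at a time, in the manner of compression arguments in combinatorics.

\begin{lem}\label{lem:rearr}
Let $\xi_{1},\dots,\xi_{d},\varepsilon$ be independent random vectors, each with independent real coordinates. Let $X_{l}$ be the first coordinate of $\xi_{l}$, let $X_{l}'$ be a function of $\xi_{l}$, and assume that $X_{l}$ and $X_{l}'$ are each uniform on $(0,1)$. Let $I\in\{0,1\}$ and $Y\in[0,1]$ be nonincreasing functions of $(\xi_{1},\dots,\xi_{d},\varepsilon)$, with $\E Y\leq\beta$. Then, for every nonincreasing $f:(0,1)^{d}\to[0,1]$,
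\begin{equation}
\E\left[f(X)\{(1-I)Y+I\,h(X')\}\right]\leq\E[f(X)h(X)].\label{eq:rearr}
\end{equation}
\end{lem}

\begin{proof}
Both sides are linear in $f$, and $f=\int_{0}^{1}\one(f>u)\,du$. We may therefore assume that $f$ takes values in $\{0,1\}$. For $j=0,\dots,d$, put
\[
\bar{Y}_{j}=\E[Y\mid\xi_{j+1},\dots,\xi_{d},\varepsilon],\qquad Y_{j}=1\wedge\frac{\bar{Y}_{j}}{X_{1}\cdots X_{j}},\qquad h_{j}=h(X_{1},\dots,X_{j},X_{j+1}',\dots,X_{d}').
\]
Let $\E_{j}$ denote expectation over $\xi_{j}$ with all other variables held fixed. Define
\[
I_{0}=f(X)I,\qquad I_{j}=\one\left(X_{j}<\E_{j}I_{j-1}\right),\qquad Q_{j}=\E\left[\{f(X)-I_{j}\}Y_{j}+I_{j}h_{j}\right].
\]
Then $Q_{0}$ is the left-hand side of (\ref{eq:rearr}).

We show by induction that $I_{j}\leq f(X)$, that $I_{j}$ is nonincreasing in $(\xi_{j+1},\dots,\xi_{d},\varepsilon)$, and that $Q_{j-1}\leq Q_{j}$. The first two claims are clear for $j=0$. For $j\geq1$, fix all variables except $\xi_{j}$. There is an $a\in[0,1]$ such that $f(X)=1$ for $X_{j}<a$ and $f(X)=0$ for $X_{j}>a$. Put $s=\E_{j}I_{j-1}$. Since $s\leq a$, we have $I_{j}=\one(X_{j}<s)\leq f(X)$. Since $s$ is nonincreasing in $(\xi_{j+1},\dots,\xi_{d},\varepsilon)$, so is $I_{j}$.

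The event $\{I_{j-1}=1\}$ has probability $s$, the variable $X_{j}'$ is uniform, and $h$ is nonincreasing. Thus,
\begin{equation}
\E_{j}[I_{j-1}h_{j-1}]\leq\int_{0}^{s}h(X_{1},\dots,X_{j-1},u,X_{j+1}',\dots,X_{d}')\,du=\E_{j}[I_{j}h_{j}].\label{eq:alive}
\end{equation}
For the other term we may assume $a>0$, since otherwise it vanishes. Given $X_{j}<a$, the coordinates of $\xi_{j}$ are still independent. As functions of $\xi_{j}$, the variable $1-I_{j-1}$ is nondecreasing and $Y_{j-1}$ is nonincreasing. The Harris inequality gives
\begin{align}
\E_{j}[\{f(X)-I_{j-1}\}Y_{j-1}] & \leq(a-s)\,\E_{j}[Y_{j-1}\mid X_{j}<a]\nonumber\\
 & \leq(a-s)\left(1\wedge\frac{\bar{Y}_{j}}{X_{1}\cdots X_{j-1}\,a}\right)\nonumber\\
 & \leq\int_{s}^{a}\left(1\wedge\frac{\bar{Y}_{j}}{X_{1}\cdots X_{j-1}\,u}\right)du=\E_{j}[\{f(X)-I_{j}\}Y_{j}].\label{eq:dead}
\end{align}
The second line uses $0\leq Y_{j-1}\leq1$ and $\E_{j}\bar{Y}_{j-1}=\bar{Y}_{j}$. Adding (\ref{eq:alive}) and (\ref{eq:dead}) gives $Q_{j-1}\leq Q_{j}$, which completes the induction.

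Finally, $I_{d}$ and $Y_{d}$ are functions of $(X,\varepsilon)$, and both are nonincreasing in $\varepsilon$. Since $\E\bar{Y}_{d}\leq\beta$, we have $\E[Y_{d}\mid X]\leq h(X)$. By the Harris inequality in $\varepsilon$,
\[
\E[\{f(X)-I_{d}\}Y_{d}\mid X]\leq\E[f(X)-I_{d}\mid X]\,h(X).
\]
As $h_{d}=h(X)$, it follows that $Q_{d}\leq\E[f(X)h(X)]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: uniform marginals.} We may assume that every $X_{i}^{l}$ is uniform on $(0,1)$. To arrange this, replace it by its distribution function transform, spreading any atom uniformly over the corresponding interval with independent randomness. The original variable is a nondecreasing function of the new one. The new chain is Markov, and its forward and backward kernels are compositions of stochastically monotone kernels. Write $X_{i}=(X_{i}^{1},\dots,X_{i}^{d})$.

\emph{Step 2: from an average to a single batch.} By (\ref{eq:pace}), $W_{\kappa}\leq(1+\eta)D_{\kappa-1}$. By Lemma \ref{lem:reduce}, it is enough to prove that
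\begin{equation}
\E\Big[\sum_{b\leq\kappa}w_{b}y_{b}/W_{\kappa}\Big]\leq\varphi_{d}(\beta).\label{eq:goal}
\end{equation}
Independently of the data, mark each batch $b\leq T$ independently with probability $w_{b}/W_{b}$, as in reservoir sampling \citep{C82}. Batch 1 is always marked. For $b\leq k$, the probability that $b$ is the last marked batch among $1,\dots,k$ is
\[
\frac{w_{b}}{W_{b}}\prod_{i=b+1}^{k}\frac{W_{i-1}}{W_{i}}=\frac{w_{b}}{W_{k}}.
\]
The left-hand side of (\ref{eq:goal}) therefore equals $\E y_{b^{*}}$, where $b^{*}$ is the last marked batch not exceeding $\kappa$.

Condition on the marked batches $1=b_{1}<\dots<b_{L}$. Let $S_{k}$ be the indicator that all batches before $b_{k}$ pass. For $k<L$, let $I^{(k)}$ be the indicator that batches $b_{k},\dots,b_{k+1}-1$ pass, and set $I^{(L)}=0$. Then $S_{k+1}=S_{k}I^{(k)}$ for $k<L$, and
\begin{equation}
y_{b^{*}}=\sum_{k=1}^{L}S_{k}(1-I^{(k)})\,y_{b_{k}}.\label{eq:star}
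\end{equation}

\emph{Step 3: telescoping.} Let $t_{k}$ be the first stage of batch $b_{k}$, and let $t_{L+1}$ be the first stage of batch $T+1$. By backward monotonicity, the latent paths before stage $t_{k}$ can be generated as nondecreasing functions of $X_{t_{k}}$ and independent uniforms. Hence, $f(x)=\E[S_{k}\mid X_{t_{k}}=x]$ has a nonincreasing version.

By forward monotonicity, chain $l$ on stages $t_{k},\dots,t_{k+1}$ can be generated as a nondecreasing function of a vector $\xi_{l}$ of independent uniforms, whose first coordinate is $X_{t_{k}}^{l}$. Given $X_{t_{k}}$, these paths and the noise from stage $t_{k}$ onwards are independent of $S_{k}$. We can thus apply Lemma \ref{lem:rearr} with $I=I^{(k)}$, $Y=y_{b_{k}}$ and $X'=X_{t_{k+1}}$. With $S_{L+1}=0$, it gives
\[
\E[S_{k}(1-I^{(k)})y_{b_{k}}]\leq\E[S_{k}h(X_{t_{k}})]-\E[S_{k+1}h(X_{t_{k+1}})].
\]
Summing over $k$ and using (\ref{eq:star}), we obtain $\E y_{b^{*}}\leq\E h(X_{1})=\varphi_{d}(\beta)$. This proves (\ref{eq:goal}). \qed

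\subsection{Proof of Theorem \ref{thm:lower}}

The model below ends the supply of signals at a different time for each value of the latent state. Just before that time, as much of the supply as possible comes from nulls.

\emph{The model.} Put $\tau=\beta c$, and fix an integer $M$ and $\delta\in(0,1)$. Let the $d$ chains be independent uniforms $U_{1},\dots,U_{d}$ that are constant in time. Put $G=(\lceil MU_{1}\rceil,\dots,\lceil MU_{d}\rceil)$. List its $N=M^{d}$ possible values as $g^{1},\dots,g^{N}$, in an order such that $g^{j}\leq g^{k}$ implies $j\geq k$. Let
\[
v_{k}=\Prob(G\leq g^{k})=\prod_{l=1}^{d}(g_{l}^{k}/M).
\]
Phase $k$ consists of the stages in $(t_{k-1},t_{k}]$, where $0=t_{0}<t_{1}<\dots<t_{N}$ are chosen below. After $t_{N}$, use independent uniform nulls.

Up to stage $t_{N}$, label each hypothesis non-null with probability $c$, independently of everything else. Given $G$ and the labels, the p-values are independent. Each is either \emph{small}, and then uniform on $[0,\tau]$, or \emph{large}, and then uniform on $(\tau,1]$. Define
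\[
a_{k}=\frac{c}{1-c}\wedge\frac{\tau}{v_{k}},\qquad a_{k}'=\frac{\tau-v_{k}a_{k}}{1-v_{k}},\qquad e_{k}=1-\frac{(1-c)a_{k}}{c},
\]
with $a_{k}'=0$ if $v_{k}=1$. Then $0\leq a_{k}'\leq\tau\leq a_{k}\leq1$ and $e_{k}\in[0,1]$. In phase $k$, the probabilities of being small are as follows.
\begin{enumerate}
\item For a null, the probability is $a_{k}$ if $G\leq g^{k}$, and $a_{k}'$ otherwise.
\item For a non-null, when $G=g^{j}$, the probability is $1$ if $j>k$, $e_{k}$ if $j=k$, and $0$ if $j<k$.
\end{enumerate}
Both probabilities are nonincreasing in $G$. Using conditional quantile functions, we see that Condition \ref{cond:chains} holds for every fixed set of labels. Since $v_{k}a_{k}+(1-v_{k})a_{k}'=\tau$, the null p-values are exactly uniform.

\emph{The phase lengths.} Condition on $G=g^{k}$ and average over the labels. The p-values are then independent. Each is small with probability at least $c$ before phase $k$, and with probability exactly $c$ in phase $k$. If phase $k$ lasted forever, their law would belong to $\mathcal{I}(\beta,c)$. Having chosen $t_{1},\dots,t_{k-1}$, we can therefore choose $t_{k}$ so that
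\begin{equation}
\Prob\left(|\mathcal{R}_{t_{k}}|>t_{k-1}/\delta\mid G=g^{k}\right)\geq p-\delta.\label{eq:many}
\end{equation}
Because the procedure is online, the later phases do not affect (\ref{eq:many}).

\emph{The false discoveries.} Given $G=g^{k}$ and all the p-values, the probability that a hypothesis is null depends only on its phase and on its own p-value. There are three cases from phase $k$ onwards.
\begin{enumerate}
\item For a small p-value in phase $k$, it is $(1-c)a_{k}/c=1\wedge\{(1-c)\beta/v_{k}\}$.
\item For a large p-value in phase $k$, it is $1-a_{k}\geq1-2c$.
\item In a later phase, it is $1$ for a small p-value, and at least $(1-c)(1-\tau)\geq1-2c$ for a large one.
\end{enumerate}
All of these are at least $(1-2c)(1\wedge\beta/v_{k})$. On the event in (\ref{eq:many}), at least a fraction $1-\delta$ of $\mathcal{R}_{t_{N}}$ lies in phase $k$ or later. The rejections are independent of the labels given $G$ and the p-values. Averaging over the labels, we therefore have
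\[
\E[\FDP(t_{N})]\geq(p-\delta)(1-\delta)(1-2c)\,\frac{1}{N}\sum_{k=1}^{N}\left(1\wedge\frac{\beta}{v_{k}}\right).
\]
Some fixed set of labels has an FDR at least this large. The last average is a Riemann sum for $h$, and tends to $\varphi_{d}(\beta)$ as $M\to\infty$. Letting $\delta\to0$ proves the bound.

For $d=1$, let a non-null in phase $k$ be small with probability $e_{k}$ for all $j\geq k$. The model is still monotone. Since $j\geq k$ is now equivalent to $g^{j}\leq g^{k}$, given $G=g^{k}$ the p-values through phase $k$ are i.i.d., and small with probability exactly $c$. Only this law is needed for (\ref{eq:many}). \qed

\subsection{Proof of Theorem \ref{thm:mtp}}

The following lemma limits how favorable an MTP$_{2}$ vector can be at the first time that an unfavorable event occurs. Its proof conditions two independent copies on their minimum and maximum. This device goes back to the duplicate variables of statistical mechanics \citep{L74}, and is called \emph{folding} by \citet{BG13}.

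\begin{lem}\label{lem:fold}
Let $X$ have an MTP$_{2}$ Lebesgue density $p$ on $(0,1)^{N}$. For $b<T$, let $A_{b}$ be an increasing set that depends only on coordinates in $C_{b}$, where $|C_{b}|\leq m$. Let $A_{T}=(0,1)^{N}$, and define $\kappa(x)=\min\{b:x\in A_{b}\}$. Put $M=2^{m}-1$. There is a function $\psi$ with values in $[0,1]$ such that
\begin{equation}
\E\left[\psi(X)^{-1/(2M)}\right]\leq2,\label{eq:psi1}
\end{equation}
and, for all nonincreasing functions $z_{1},\dots,z_{T}$ with values in $[0,1]$ and $\E z_{b}(X)\leq\beta$,
\begin{equation}
\E\left[z_{\kappa(X)}(X)\,\psi(X)\right]\leq\beta.\label{eq:psi2}
\end{equation}
\end{lem}

\begin{proof}
\emph{A continuous version of $\kappa$.} Put $C_{T}=\emptyset$ and
\[
\theta(x)=\min\Big\{b-\frac{1}{m+1}\sum_{i\in C_{b}}x_{i}\;:\;x\in A_{b}\Big\}.
\]
Then $\theta$ is nonincreasing and $\lceil\theta\rceil=\kappa$. Let $X'$ be an independent copy of $X$, and define
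\[
J=\theta(X\vee X'),\qquad u(j,x)=\Prob\{\theta(x\vee X')\geq j\},\qquad\psi(x)=\Prob\{\theta(x\vee X')=\theta(x)\}.
\]
The function $u(j,x)$ is nonincreasing in $x$, and $u(\theta(x),x)=\psi(x)$.

For fixed $x$, the variable $\theta(x\vee X')$ is at most $\theta(x)$, and it has no atom at any $j<\theta(x)$. Indeed, if it equals such a $j$, then $x\vee X'$ differs from $x$ on $C_{\lceil j\rceil}$. Some nonempty sum of coordinates of $X'$ then takes a prescribed value, which has probability zero. It follows that, given $X=x$, the variable $u(J,x)$ is distributed as $U\vee\psi(x)$ for a standard uniform $U$.

\emph{Folding.} Let $\mathcal{G}$ be generated by $X\wedge X'$ and $X\vee X'$, and let $\sigma_{i}=\one(X_{i}>X_{i}')$. Given $\mathcal{G}$, we can write $X=x^{\sigma}$ and $X'=x^{\mathbf{1}-\sigma}$, where $x^{\sigma}$ takes the larger value exactly at the coordinates with $\sigma_{i}=1$. The conditional mass function of $\sigma$ is proportional to $p(x^{\sigma})p(x^{\mathbf{1}-\sigma})$. It is MTP$_{2}$, since both factors are, and it is invariant under $\sigma\mapsto\mathbf{1}-\sigma$.

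The variable $J$ is $\mathcal{G}$-measurable. The event $B=\{\theta(X)=J\}$ is increasing in $\sigma$, and it occurs whenever $\sigma_{i}=1$ for all $i\in C_{\lceil J\rceil}$. By symmetry and the FKG inequality,
\[
\Prob(B\mid\mathcal{G})\geq2^{-m}.
\]
Also, $\Prob(B\mid X)=\psi(X)$.

\emph{Proof of (\ref{eq:psi1}).} Let $H$ be a bounded, nonnegative, nonincreasing function on $[0,1]$. Given $\mathcal{G}$, the variable $H(u(J,X))$ is nondecreasing in $\sigma$. The FKG inequality gives
\[
\E[H(u(J,X))]\leq2^{m}\,\E[\one_{B}\,H(u(J,X))].
\]
Write $\psi=\psi(X)$. The left-hand side equals $\E[\psi H(\psi)+\int_{\psi}^{1}H]$, and the right-hand side equals $2^{m}\E[\psi H(\psi)]$. Thus,
\[
\E\int_{\psi}^{1}H(v)\,dv\leq M\,\E[\psi H(\psi)].
\]
Take $H(v)=(v\vee\delta)^{-1-\gamma}$, with $\gamma=1/(2M)$ and $\delta\in(0,1)$, and put $\Lambda=\E(\psi\vee\delta)^{-\gamma}<\infty$. The last display implies $(\Lambda-1)/\gamma\leq M\Lambda$, so $\Lambda\leq2$. Letting $\delta\to0$ proves (\ref{eq:psi1}).

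\emph{Proof of (\ref{eq:psi2}).} Given $\mathcal{G}$, the variable $z_{\lceil J\rceil}(X)$ is nonincreasing in $\sigma$, and $z_{\lceil J\rceil}(X')$ is nondecreasing. By symmetry, they have the same conditional mean. Applying the FKG inequality to each, we obtain
\[
\E[z_{\lceil J\rceil}(X)\one_{B}]\leq\E[z_{\lceil J\rceil}(X')\one_{B}].
\]
On $B$, we have $\lceil J\rceil=\kappa(X)$. The left-hand side is therefore that of (\ref{eq:psi2}). The right-hand side is at most $\E z_{\kappa(X)}(X')\leq\beta$, since $X'$ is independent of $X$.
\end{proof}

We now prove the theorem. We may assume that the latent vector has an MTP$_{2}$ Lebesgue density on a unit cube. To arrange this, first make the dominating measures into probability measures, by absorbing positive univariate factors into the density. Then compose the density with their quantile functions. Both operations preserve Condition \ref{cond:mtp}.

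Put $Z=\sum_{b<\kappa}w_{b}y_{b}/D_{\kappa-1}$, so that $Z\leq1$. By Lemma \ref{lem:reduce} and (\ref{eq:pace}),
\begin{equation}
\FDR(t)\leq(\eta+\E Z)/(1-\eta).\label{eq:Z}
\end{equation}
Let $\pi_{b}(x)$ be the probability that batch $b$ passes given $X=x$, and define
\[
s_{k}(x)=\prod_{b<k}\pi_{b}(x),\qquad z_{k}(x)=\frac{\sum_{b<k}w_{b}\E[y_{b}\mid X=x]}{D_{k-1}}.
\]
The functions $z_{k}$ satisfy the assumptions of Lemma \ref{lem:fold}. For $b<k$, conditional independence of the batches gives
\[
\E[y_{b}\mid X,\kappa=k]\leq\E[y_{b}\mid X]/\pi_{b}(X)\leq\E[y_{b}\mid X]/s_{k}(X).
\]
Hence, $\E Z\leq\E[1\wedge\{z_{\kappa}(X)/s_{\kappa}(X)\}]$. Since $s_{k}(X)=\Prob(\kappa\geq k\mid X)$, the variable $s_{\kappa}(X)$ is superuniform, and so $\E[s_{\kappa}(X)^{-1/2}]\leq2$.

These expectations depend only on the law of $(X,\kappa)$. We can realize that law by drawing independent uniforms $U_{b}$ and setting $A_{b}=\{x:\pi_{b}(x)<U_{b}\}$ for $b<T$. Apply Lemma \ref{lem:fold} conditionally on the $U_{b}$, and then average over them. Let $a=1/(2M+3)=1/(2^{m+1}+1)$, so that $a+2Ma+2a=1$. Using $1\wedge v\leq v^{a}$ and H\"older's inequality,
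\[
\E Z\leq\E\left[(z_{\kappa}\psi)^{a}\psi^{-a}s_{\kappa}^{-a}\right]\leq\left(\E z_{\kappa}\psi\right)^{a}\big(\E\psi^{-1/(2M)}\big)^{2Ma}\big(\E s_{\kappa}^{-1/2}\big)^{2a}\leq2\beta^{a}.
\]
Together with (\ref{eq:Z}), this proves the theorem. \qed

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Proposition \ref{prop:base}]
If batch $b$ does not pass, then fewer than $cn_{b}$ of its p-values are at most $\beta c$. By Chebyshev's inequality, this has probability at most $C(c'-c)^{-2}n_{b}^{-\nu}$. A union bound shows that all batches pass with at least the stated probability.

Next, we show that $q_{b}=1$ eventually. Since $w_{b}\geq\eta$, we have $D_{b-1}=W_{b-1}$ for large $b$. The ratio $\zeta_{b}=W_{b-1}/r_{b}$ then satisfies
\[
\zeta_{b+1}=\{\zeta_{b}+(1\wedge\eta\zeta_{b})\}\,r_{b}/r_{b+1}.
\]
Because $r_{b}/r_{b+1}\to1$, for large $b$ we have $(1+\eta)r_{b}/r_{b+1}\geq1+\eta/2$. From then on, $\zeta_{b+1}\geq(1+\eta/2)(\zeta_{b}\wedge\eta^{-1})$. So $\zeta_{b}$ eventually reaches $1/\eta$ and stays at or above it, which means that $q_{b}=1$.

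If all batches pass, then all but finitely many of them contain exactly $\lceil cn_{b}\rceil$ rejections. Since $n_{b}\to\infty$ and $n_{b}/(n_{1}+\dots+n_{b})\to0$, it follows that $|\mathcal{R}_{t}|/t\to c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The variable $-2\log(U_{0}\cdots U_{d})$ has the $\chi_{2d+2}^{2}$ distribution. Thus, $\varphi_{d}$ is strictly increasing and $\varphi_{d}(\beta_{d}(\alpha))=\alpha$.

If $\beta>\beta_{d}(\alpha)$, choose $c$ small and $p$ close to one, so that $p(1-2c)\varphi_{d}(\beta)>\alpha$. By Theorem \ref{thm:lower}, $\beta$ is not sustainable.

If $\beta<\beta_{d}(\alpha)$, choose $\tilde{\beta}$ strictly between them, and choose $\eta$ so that $(1+\eta)\varphi_{d}(\tilde{\beta})/(1-\eta)\leq\alpha$. Run (\ref{eq:base}) with level $\tilde{\beta}$ and rate $\tilde{c}=\beta c/\tilde{\beta}<c$. Theorem \ref{thm:main} gives FDR control. Every law in $\mathcal{I}(\beta,c)$ is weakly dependent with $C=\nu=1$, and has $\Prob(P_{t}\leq\tilde{\beta}\tilde{c})\geq c>\tilde{c}$. For large $b_{0}$, Proposition \ref{prop:base} gives $|\mathcal{R}_{t}|/t\to\tilde{c}$ with probability at least $p$, under each of these laws.
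\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:union}]
The FDP of a union of rejection sets is at most the sum of their FDPs. Markov's inequality applied to $(U_{0}\cdots U_{d})^{-1/2}$ gives $\varphi_{d}(\beta)\leq2^{d+1}\sqrt{\beta}$. By Theorem \ref{thm:main},
\[
\FDR(t)\leq\sum_{j\geq1}3\cdot2^{d+1}\frac{\alpha}{2^{d+3}j(j+1)}\leq\alpha.
\]
Since $\beta^{(j)}$ is of order $j^{-4}$, the assumption on $F$ gives $F(\beta^{(j)}2^{-j})\geq2\cdot2^{-j}$ for large $j$. By Proposition \ref{prop:base}, the probability that copy $j$ does not have limiting discovery rate $2^{-j}$ is then at most $C4^{j}\sum_{b>j^{4}}e^{-\nu\sqrt{b}}$. This tends to zero as $j\to\infty$. Hence, almost surely, some copy has a positive limiting discovery rate.
\end{proof}

\end{document}
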